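\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\rt}{\operatorname{root}}

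\begin{document}

\title{Regression on a crumpled manifold and the cost of learning its coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression functions $f=g\circ\gamma,$ where $g$ is $\beta$-smooth on a latent $d^*$-dimensional manifold and $\gamma$ inverts an unknown isometric embedding that only has smoothness $\alpha>1.$ Suppose that $n$ out of $N$ inputs are labeled, that the design density is bounded from above and below, and that the ambient dimension is at least $4(d^*)^2.$ We show that the minimax risk is
\[
n^{-2\beta/(2\beta+d^*)}+(nN^a)^{-2/(d^*+2)},\qquad a=\min(\alpha,2\alpha-2),
\]
up to a factor $N^{o(1)}$ in the second term. The rate is attained by learning features from the inputs and fitting only a last layer to the labels. For $\beta>1+a,$ it is polynomially faster than any bound that balances approximation error against the size of a sparse ReLU network. The second term persists if the latent manifold is a flat torus and $g$ is known. To prove this, we combine a localized Nash embedding with a prior on the design density that hides the distortion of the coordinates.
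\end{abstract}

\section{Introduction}

Consider independent pairs $(\bX_i,Y_i),$ $i=1,\ldots,n,$ with $Y_i=f(\bX_i)+\eps_i$ and inputs $\bX_i\in\R^d$ that fall on an unknown manifold $\mM$ of dimension $d^*.$ Schmidt-Hieber \cite{SH19} proved that least squares over sparse deep ReLU networks estimates a $\beta$-smooth $f$ at the rate $n^{-2\beta/(2\beta+d^*)},$ up to logarithms. The guiding idea of that article is a factorization
\begin{align}
	f=g\circ\gamma
	\label{eq.decomp}
\end{align}
into an unknown invertible map $\gamma$ and a function $g$ that is simpler than $f.$ The lower layers of a network should learn $\gamma,$ the upper layers should learn $g,$ and this ought to beat methods that aim at $f$ directly. The analysis, however, requires local coordinates that are smooth of every order. Then $f$ is as smooth as $g,$ ignorance of $\gamma$ costs nothing, and local polynomials also adapt to the dimension $d^*$ \cite{BL}. This leaves open how much it costs to learn $\gamma,$ and when doing so pays off.

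We answer both questions in the standard model of manifold learning \cite{TSL}, in which $\gamma^{-1}$ is an isometric embedding of a latent Riemannian manifold. Since the work of Nash \cite{Nash}, it is known that such an embedding can be much rougher than the manifold itself. One may think of a sheet of paper that carries a smooth picture $g$ and is then crumpled. We assume only that the embedding has H\"older smoothness $\alpha>1,$ and we place no restriction on the smoothness $\beta$ of $g.$ The case $\alpha=2$ corresponds to the usual assumption of positive reach. We also allow for $N-n\geq0$ additional inputs without labels.

The main result is Theorem \ref{thm.main}. For design densities bounded from above and below, it identifies the minimax prediction risk as
\begin{align}
	n^{-\frac{2\beta}{2\beta+d^*}}+\big(nN^a\big)^{-\frac{2}{d^*+2}},\qquad a:=\min(\alpha,2\alpha-2),
	\label{eq.rate}
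\end{align}
up to a factor $N^{o(1)}$ in the second term. The lower bound requires $d\geq4(d^*)^2.$ The first term in \eqref{eq.rate} is the cost of learning $g,$ and the second is the cost of learning $\gamma.$ There are three consequences.

First, the formula tells how smooth the coordinates have to be. Without unlabeled data, the exponent $2\beta/(2\beta+d^*)$ is attainable if and only if $a\geq d^*(\beta-1)/(2\beta+d^*).$ In particular, $a\geq d^*/2$ suffices for every $\beta.$ On manifolds of positive reach, all orders of smoothness can be exploited if $d^*\leq4.$ If $d^*\geq5,$ the rate saturates at $n^{-6/(d^*+2)}.$

Second, the factorization \eqref{eq.decomp} does give faster rates. If $\beta>1+a,$ the network estimator of \cite{SH19} is polynomially suboptimal, and no choice of architecture lets its oracle inequality go below $n^{-2(1+a)/(2(1+a)+d^*)}.$ A network whose hidden layers are learned from the inputs alone attains \eqref{eq.rate}.

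Third, unlabeled data improve the exponent on a fixed class of manifolds, even under bounds on reach and volume. To do as well as if $\mM$ were known, $N=n^{d^*(\beta-1)/(a(2\beta+d^*))+o(1)}$ inputs are necessary and sufficient, whenever this number exceeds $n.$

The upper bound rests on the fact that the inputs determine the metric of $\mM$ up to a relative error of about $N^{-a/d^*}.$ The resulting error in $f$ is small together with its first derivative, and the labels can be used to remove most of it. The main work lies in the lower bound. We need many embeddings of the same flat torus, all exactly isometric, whose coordinates differ on a large scale although random samples from them look alike. The embeddings are built with G\"unther's perturbation method \cite{Gun1,Gun2}. The two regimes of the exponent $a$ mirror the regularity theorems of Jacobowitz \cite{Jac} and K\"all\'en \cite{Kal}. To hide the embeddings, we couple them with the design density and match moments. These devices go back to \cite{RTLV} and \cite{LNS,WY}, respectively, where they are applied to independent cells. Flatness ties neighboring cells together, and Lemma \ref{lem.hide} is designed to deal with this dependence.

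Network estimators on manifolds and other low-dimensional sets are further studied in \cite{CJLZ,NI,KLR,JSLH,NL}. Some of these articles allow rough supports, but then $f$ is smooth in the ambient space, which fails in our model. Compositions with the projection onto a manifold appear in \cite{CK,WM}. Closest to our setting is regression on graph Laplacian eigenvectors. Green, Balakrishnan and Tibshirani \cite{GBT} obtain the optimal in-sample rate on smooth manifolds for $\beta\in\{1,2,3\}.$ Rosa and Rousseau \cite{RR} cover every $\beta,$ provided that $\alpha\geq(\beta+3)\vee6.$ Semi-supervised methods that reach the first term in \eqref{eq.rate} from sufficiently many inputs are given in \cite{MJN} for Lipschitz functions and in \cite{SY} for $N$ of order about $n^{2d^*}.$ Lafferty and Wasserman \cite{LW} argued that the manifold assumption by itself does not make unlabeled data useful, whereas Niyogi \cite{Niy} showed that they help on arbitrarily convoluted curves. Optimal recovery of geodesic distances is treated in \cite{ABL} for the uniform relative error and $\alpha\geq2,$ and in \cite{AC} for worst-case point sets and $\alpha=2.$ We are not aware of earlier minimax results for regression functions that are intrinsically smoother than the manifold.

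Section \ref{sec.model} introduces the manifolds and function classes. Section \ref{sec.approx} compares approximation by learned features with approximation by a fixed network class. The risk bounds are in Section \ref{sec.risk}, and the longer proofs are collected in Section \ref{sec.proofs}.

{\it Notation:} We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, $B(x,r)$ for the open Euclidean ball and $e_1$ for the first unit vector. If $k$ is the largest integer strictly below $\alpha,$ then $\|u\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives up to order $k$ and the $(\alpha-k)$-H\"older seminorms of those of order $k.$ The constants $c,C$ and those implicit in $\lesssim,\asymp,O(\cdot)$ may depend on the model parameters $d,d^*,\alpha,\beta,\rho,B,K,b$ and, in lower bounds, on $\eta.$

\section{Crumpled manifolds and network classes}
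\label{sec.model}

{\bf Manifolds with rough local coordinates:} Throughout, $1\leq d^*<d$ and $\alpha>1.$ We set $\theta:=\min(\alpha-1,1),$ so that $a=\alpha-1+\theta.$

\begin{defi}
The class $\bbM=\bbM(\alpha,\rho,B)$ consists of the compact connected sets $\mM\subset[0,1]^d$ with the following property. For every $x\in\mM,$ after a rigid motion taking $x$ to the origin, $\mM$ coincides in $B(0,\rho)$ with the graph of a function $u:\R^{d^*}\to\R^{d-d^*}$ such that $u(0)=0,$ $Du(0)=0$ and $\|u\|_{C^\alpha}\leq B.$
\end{defi}

We call $t\mapsto(t,u(t))$ the chart at $x.$ Let $\Pi(x)$ be the orthogonal projector onto the tangent space at $x.$ The definition implies that, for $x,y\in\mM$ and $r\leq\rho,$
\begin{align}
	|\Pi(x)-\Pi(y)|\lesssim|x-y|^\theta,\qquad \vol(\mM\cap B(x,r))\asymp r^{d^*}.
	\label{eq.basic}
\end{align}
A bounded number of charts covers $\mM,$ so its volume and geodesic diameter are of order one.

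{\bf Intrinsic smoothness:} The form $\mE(f,v)=\int_\mM\nabla f\cdot\nabla v\,d\!\vol$ on $H^1(\mM)$ only requires $C^1$ charts. It defines the Laplace--Beltrami operator $\Delta,$ which has discrete spectrum. Let $V_\Lambda(\mM)$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda^2.$ Uniformly over $\bbM,$
\begin{align}
	\dim V_\Lambda(\mM)\lesssim\Lambda^{d^*},\qquad\Lambda\geq1.
	\label{eq.weyl}
\end{align}
Indeed, cover $\mM$ with bounded overlap by $O(r^{-d^*})$ chart balls of radius $r=c/\Lambda.$ By the Poincar\'e inequality, an $f\in V_\Lambda(\mM)$ with mean zero on each ball satisfies $\|f\|_{L^2}\leq Cr\Lambda\|f\|_{L^2},$ and so vanishes if $c$ is small. We work with the class
\[
	\mB^\beta(\mM,K):=\Big\{f:\mM\to[-1,1]\ :\ \inf_{v\in V_\Lambda(\mM)}\|f-v\|_{L^2(\mM)}\leq K\Lambda^{-\beta}\ \text{ for all }\Lambda\geq1\Big\}.
\]
On a smooth manifold, this is the usual spectral description of a ball in the Besov space $B^\beta_{2,\infty},$ intersected with $\{|f|\leq1\}.$ It thus covers both H\"older and Sobolev smoothness of order $\beta.$

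{\bf Crumpled embeddings:} Let $\mZ$ be a smooth closed Riemannian manifold and let $\gamma^{-1}:\mZ\to\R^d$ be an isometric $C^1$ embedding with image $\mM\in\bbM.$ Isometries preserve $\mE$ and the volume. Hence $g\circ\gamma\in\mB^\beta(\mM,K)$ if and only if $g\in\mB^\beta(\mZ,K),$ however rough the embedding is. Our upper bounds hold for all $\mM\in\bbM$ and use no knowledge of $\mZ.$ For the lower bounds, it suffices to take the flat torus $\mZ=\T:=\R^{d^*}/\Z^{d^*}.$ Most of them use only the single function
\[
	g_*(t):=\min\big(1,K(2\pi)^{-\beta}\big)\sin(2\pi t_1),
\]
which belongs to $\mB^\beta(\T,K).$

{\bf Sparse networks:} As in \cite{SH19}, $\mF(L,\bp,s)$ denotes the real-valued ReLU networks on $[0,1]^d$ with $L\geq1$ hidden layers, width vector $\bp$ and at most $s\geq1$ non-zero parameters, all bounded by one. By Lemma 5 in \cite{SH20}, the logarithm of the $\delta$-covering number of this class in the supremum norm is at most $(s+1)\log(2\delta^{-1}(L+1)\prod_l(p_l+1)^2).$ Hidden layers of width above $s$ add no functions. For $\delta\leq1,$ this entropy is therefore bounded by a constant multiple of
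\begin{align}
	S+s\log(1/\delta),\qquad\text{where } S:=sL\log(s+1).
	\label{eq.entropy}
\end{align}

\section{Approximation of a function on a crumpled manifold}
\label{sec.approx}

{\bf Learning the metric:} A manifold that passes close to a dense subset of $\mM$ is almost isometric to $\mM.$ For $\alpha\geq2,$ estimates of this kind underlie \cite{ABL,AC}. We need a version for all $\alpha>1$ in which the comparison map can be evaluated without knowing $\mM.$ We say that $\hM$ {\it fits $\mM$ at resolution $h$} if there is a set $\mathcal X\subset\mM$ such that every point of $\mM$ is within distance $h$ of $\mathcal X$ and every point of $\mathcal X$ is within distance $h^\alpha$ of $\hM.$

\begin{lem}
\label{lem.metric}
There is an $h_0>0$ such that the following holds for $h\leq h_0$ and $\hM\in\bbM.$ There exists a $C^1$ map $\pi$ from the open $h$-neighborhood of $\hM$ to $\hM,$ depending only on $\hM$ and $h,$ with this property. If $\hM$ fits $\mM\in\bbM$ at resolution $h,$ then $\mM$ lies within distance $h/2$ of $\hM,$ the restriction $\pi:\mM\to\hM$ is a $C^1$ diffeomorphism, and $|D\pi\,v|=1+O(h^a)$ for all unit tangent vectors $v$ of $\mM.$
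\end{lem}

{\bf Approximation by learned features:} Define $\widehat V_\Lambda:=\{v\circ\pi:v\in V_\Lambda(\hM)\},$ with all functions set to zero outside the domain of $\pi.$ By \eqref{eq.weyl}, this space has dimension $O(\Lambda^{d^*}).$

\begin{thm}
\label{thm.features}
Let $\mM,\hM\in\bbM$ and suppose that $\hM$ fits $\mM$ at resolution $h\leq h_0.$ Then, for $2\leq\Lambda\leq1/h$ and $f\in\mB^\beta(\mM,K),$
\[
	\inf_{v\in\widehat V_\Lambda}\|f-v\|_{L^2(\mM)}\lesssim\Lambda^{-\beta}+h^a\Lambda^{-1}.
\]
\end{thm}

The error $h^a$ of the metric is damped by the factor $\Lambda^{-1}.$ This is the reason why $n$ and $N$ enter the second term of \eqref{eq.rate} as a product.

{\bf Flat tori with hidden coordinates:} We now describe the manifolds used in all lower bounds. Let $1/\ell$ be an even integer and let $\Gamma:=\ell\Z^{d^*}/\Z^{d^*}\subset\T$ be the grid of mesh $\ell.$ Distances on the grid are counted in steps, $\|z-z'\|:=|z-z'|_\infty/\ell,$ and grid points at distance one are called neighbors. For $t\in\T,$ let $z(t)\in\Gamma$ be the center of the cell $z+\ell[-1/2,1/2)^{d^*}$ containing $t.$ The inner parts of the cells form the set
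\[
	W:=\Gamma+\ell[-1/4,1/4]^{d^*}.
\]
Fix a smooth $\phi\geq0$ that equals one on $[-1/3,1/3]^{d^*},$ vanishes outside $[-2/3,2/3]^{d^*},$ and whose integer translates sum to one. For a field $\xi\in\R^\Gamma,$ set
\begin{align}
	\Phi_\xi(t):=t+\kappa\ell\sum_{z\in\Gamma}\xi_z\,\phi\Big(\frac{t-z}{\ell}\Big)e_1,\qquad\kappa:=\kappa_0\ell^a.
	\label{eq.Phi}
\end{align}
We call $\xi$ {\it admissible} if $|\xi_z-\xi_{z'}|\leq1$ for all neighbors $z,z'.$ In this case $|D\Phi_\xi-I|\lesssim\kappa,$ so $\Phi_\xi$ is a diffeomorphism of $\T$ for small $\ell.$ With $R_0:=2^{d^*}+1,$ the local increments of $\xi$ at $t$ are
\[
	\inc_\xi(t):=\big(\xi_z-\xi_{z(t)}\ :\ \|z-z(t)\|\leq R_0\big).
\]

\begin{lem}
\label{lem.nash}
Let $d\geq4(d^*)^2.$ There are constants $\kappa_0\in(0,1]$ and $\ell_0,\rho_0,B_0>0,$ depending only on $\alpha,d^*,d,$ such that for $\ell\leq\ell_0$ every admissible $\xi$ has an embedding $u_\xi:\T\to[0,1]^d$ with the following properties.
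\begin{itemize}
\item[(i)] $\mM_\xi:=u_\xi(\T)$ lies in $\bbM(\alpha,\rho_0,B_0),$ and $\gamma_\xi:=\Phi_\xi\circ u_\xi^{-1}$ is an isometry from $\mM_\xi$ onto $\T.$
\item[(ii)] On $W,$ the map $u_\xi$ equals the embedding $u_0$ belonging to $\xi=0.$
\item[(iii)] $u_\xi(t)=\Psi(t,\inc_\xi(t))$ for a measurable map $\Psi$ that does not depend on $\xi.$
\end{itemize}
\end{lem}

The shape of $\mM_\xi$ depends only on the increments of $\xi,$ while the coordinate map $\gamma_\xi$ depends on its values. In particular, $f_\xi:=g_*\circ\gamma_\xi$ satisfies
\begin{align}
	f_\xi(u_0(t))=g_*\big(t+\kappa\ell\,\xi_{z(t)}e_1\big),\qquad t\in W.
	\label{eq.onW}
\end{align}
All lower bounds are stated under the condition
\begin{align}
	d\geq4(d^*)^2,\qquad\rho\leq\rho_0,\qquad B\geq B_0.
	\label{eq.cond}
\end{align}

{\bf Approximation by a fixed network class:} A class that is chosen before seeing the inputs cannot exploit more than $1+a$ derivatives.

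\begin{thm}
\label{thm.fixed}
Assume \eqref{eq.cond}. For every $(L,\bp,s),$ there are $\mM\in\bbM$ and an isometry $\gamma:\mM\to\T$ such that, with $S=sL\log(s+1),$
\[
	\inf_{\widetilde f\in\mF(L,\bp,s)}\|\widetilde f-g_*\circ\gamma\|_{L^2(\mM)}\gtrsim S^{-(1+a)/d^*}.
\]
\end{thm}

\section{Statistical risk bounds}
\label{sec.risk}

Let $2\leq n\leq N.$ We observe independent inputs $\bX_1,\ldots,\bX_N$ on $\mM$ and the labels
\[
	Y_i=f(\bX_i)+\eps_i,\qquad i=1,\ldots,n,
\]
where the $\eps_i$ are standard normal and independent of each other and of the inputs. The inputs have an unknown density $q$ with respect to the normalized volume measure. For fixed $b>1,$ let $\mP$ be the set of all $(\mM,q,f)$ with $\mM\in\bbM,$ $1/b\leq q\leq b$ and $f\in\mB^\beta(\mM,K).$ Let $\mP_\T\subset\mP$ be the submodel in which $\mM$ is isometric to $\T.$ Let $\mP_*\subset\mP_\T$ be the submodel in which moreover $f=g_*\circ\gamma$ for an isometry $\gamma:\mM\to\T.$ The prediction risk is $R(\widehat f,f):=E[(\widehat f(\bX)-f(\bX))^2],$ with $\bX$ an independent copy of $\bX_1.$

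{\bf The estimator:} Set $h:=(A\log N/N)^{1/d^*}$ for a large constant $A.$ The compact subsets of $[0,1]^d$ are totally bounded in the Hausdorff distance, so $\bbM$ contains a finite $h^\alpha$-net. Let $\hM$ be the first element of the net that is within distance $h^\alpha$ of all $\bX_i$ with $i>n/2.$ Put
\[
	\Lambda:=2\max\big(n^{1/(2\beta+d^*)},(nh^{2a})^{1/(d^*+2)}\big).
\]
Fit the pairs $(\bX_i,Y_i),$ $i\leq n/2,$ by minimum-norm least squares in $\widehat V_\Lambda,$ and let $\widehat f$ be this fit truncated to $[-\sqrt2,\sqrt2].$ For the finitely many $(n,N)$ with $h>h_0$ or $\Lambda>1/h,$ set $\widehat f=0.$

\begin{thm}
\label{thm.main}
Let $\alpha>1,$ $\beta>0$ and $a=\min(\alpha,2\alpha-2).$
\begin{itemize}
\item[(i)] The estimator $\widehat f$ satisfies
\[
	\sup_{\mP}R(\widehat f,f)\lesssim n^{-\frac{2\beta}{2\beta+d^*}}+\Big(\frac{\log^aN}{nN^a}\Big)^{\frac2{d^*+2}}.
\]
\item[(ii)] Assume \eqref{eq.cond}. For every $\eta>0,$ with the infimum taken over all estimators,
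\[
	\inf_{\widetilde f}\sup_{\mP_\T}R(\widetilde f,f)\gtrsim n^{-\frac{2\beta}{2\beta+d^*}}+N^{-\eta}\Big(\frac1{nN^a}\Big)^{\frac2{d^*+2}}.
\]
If $N$ is sufficiently large and $N^{2a}\leq n^{d^*},$ the second term is a lower bound already over $\mP_*.$
\end{itemize}
\end{thm}

If $N^{2a}>n^{d^*},$ the second term in (ii) is below $1/n$ and plays no role.

\begin{proof}[Proof of (i)]
By \eqref{eq.basic}, $\mM$ is covered by $O(h^{-d^*})$ balls of radius $h/2,$ each of probability at least $ch^{d^*}.$ For large $A,$ with probability at least $1-CN^{-1-2a},$ each ball contains an $\bX_i$ with $i>n/2.$ On this event $\hM$ fits $\mM$ at resolution $h.$ On its complement the loss is bounded.

We use Theorem 1 in \cite{MVZ}. It states that if $E[Y^2|\bX]\leq M^2,$ then least squares in a $J$-dimensional linear space, computed from $n'$ observations and truncated at $\pm M,$ has expected risk at most $8M^2J/(n'+1)$ above that of the best element of the space. Apply this conditionally on $\hM,$ with $M^2=2.$ Together with Theorem \ref{thm.features} and \eqref{eq.weyl}, it gives
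\[
	R(\widehat f,f)\lesssim\Lambda^{-2\beta}+h^{2a}\Lambda^{-2}+\frac{\Lambda^{d^*}}n+\frac1N.
\]
Inserting $\Lambda$ and $h$ proves the claim.
\end{proof}

{\bf Main idea for the lower bound:} By Lemma \ref{lem.nash}(iii), a sample from $\mM_\xi$ reveals at most the increments of $\xi$ near the sampled points. If $\xi$ has a trend, one would expect to detect it by averaging these increments. But a cell is sampled in proportion to its density. By correlating the density with $\xi,$ we can make the increments that are seen differ systematically from those that are not. The next lemma shows that this can erase a trend completely, using densities arbitrarily close to the uniform one.

\begin{lem}
\label{lem.hide}
Fix $\eta,\delta\in(0,1]$ and let $1/\ell$ be the smallest even integer with $\ell^{-d^*}\geq N^{1+\eta}.$ There are a constant $\tau_0=\tau_0(\eta,\delta,d^*)\in(0,1]$ and sets $\mG\subset\T^N$ such that the following holds for large $N.$ Let $\mu\in\R^\Gamma$ differ by at most $\tau:=\tau_0/\log N$ between neighbors. Then there is a prior on pairs $(\xi,p),$ with $\xi\in\R^\Gamma$ and $p$ a probability density on $\T$ satisfying $|p-1|\leq\delta,$ such that if $\bt=(t_1,\ldots,t_N)$ is drawn i.i.d.\ from $p,$ then
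\begin{itemize}
\item[(i)] with probability $1-O(1/N),$ both $\bt\in\mG$ and $\max_z|\xi_z-\mu_z|\leq1/4;$
\item[(ii)] $E[(\xi_z-\mu_z)^2\,|\,\bt]\leq1$ for all $\bt\in\mG$ and $z\in\Gamma;$
\item[(iii)] given the event $\bt\in\mG,$ the law of $\mathcal O:=(t_i,\inc_\xi(t_i))_{i\leq N}$ does not depend on $\mu.$
\end{itemize}
\end{lem}

The same construction settles how well the latent geometry can be recovered without labels. The loss is now an average over random pairs of points, so a perturbation confined to a single gap in the sample does not give the right lower bound.

\begin{thm}
\label{thm.dist}
Assume \eqref{eq.cond}. Let $\dist_\mM$ be the geodesic distance and let $\bX,\bX'$ be new independent inputs. For every $\eta>0$ and large $N,$
\[
	N^{-\frac{2a}{d^*}-\eta}\lesssim\inf_{\widetilde D}\sup_{\mM,q}E\big[\big(\widetilde D(\bX,\bX')-\dist_\mM(\bX,\bX')\big)^2\big]\lesssim\Big(\frac{\log N}N\Big)^{\frac{2a}{d^*}},
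\]
where $\widetilde D$ ranges over all estimators based on $\bX_1,\ldots,\bX_N.$ The lower bound holds already for manifolds isometric to $\T.$
\end{thm}

The second term in \eqref{eq.rate} equals $(N^{-2a/d^*})^{d^*/(d^*+2)}(1/n)^{2/(d^*+2)}.$ It is thus a weighted geometric mean of this unsupervised rate and the parametric rate.

{\bf Comparison with direct estimation:} The oracle inequality in Section 4 of \cite{SH19} bounds the risk of least squares over $\mF(L,\bp,s)$ by the squared approximation error plus a term of order at least $S/n.$ By Theorem \ref{thm.fixed}, the worst case of this bound over $\mP_*$ is, for every architecture, at least of order
\begin{align}
	S^{-\frac{2(1+a)}{d^*}}+\frac Sn\ \gtrsim\ n^{-\frac{2(1+a)}{2(1+a)+d^*}}.
	\label{eq.direct}
\end{align}
For $\beta>1+a,$ this is polynomially slower than \eqref{eq.rate}, even if $N=n.$ For the architecture of Theorem 3 in \cite{SH19} with $L\asymp\log n,$ Theorem \ref{thm.fixed} also bounds the actual worst-case risk from below, by $n^{-2(1+a)/(2\beta+d^*)}$ up to logarithms. As an example, take $\alpha=2$ and $d^*=\beta=10.$ Then \eqref{eq.direct} is $n^{-3/8},$ the minimax rate without unlabeled data is $n^{-1/2},$ and about $n^{3/2}$ inputs are needed to reach the rate $n^{-2/3}$ for a known manifold.

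The improvement over \eqref{eq.direct} requires that the inputs explore the whole manifold.

\begin{prop}
\label{prop.holes}
Assume \eqref{eq.cond} and replace the condition on $q$ in $\mP_*$ by $0\leq q\leq2^{d^*}.$ Then, for every $N,$ the minimax risk is at least of order $n^{-2(1+a)/(2(1+a)+d^*)}.$
\end{prop}

\begin{rem}
The estimator in Theorem \ref{thm.main} can be taken to be a ReLU network. Eigenfunctions are continuous by the De Giorgi--Nash theorem. If $v_1,\ldots,v_J$ is an orthonormal basis of $V_\Lambda(\hM),$ each $v_j\circ\pi$ can therefore be approximated by a ReLU network to within $1/N,$ uniformly on the closed $h/2$-neighborhood of $\hM.$ Using these networks as features adds $O(J/N^2)$ to the risk bound. The labels are then used only for the last linear layer, which is followed by the truncation. The size of the lower layers does not enter the risk, and this is how \eqref{eq.direct} is avoided.
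\end{rem}

\begin{rem}
The lower bound in Theorem \ref{thm.main} uses design densities that are close to uniform but not smooth. It does not cover a known or smooth density, nor small codimension, where isometric embeddings can be rigid. We do not determine the factor $N^{o(1)}.$ The estimator uses the model parameters, and we make no claim about its computational cost. Finally, \eqref{eq.direct} does not rule out that a much larger network, trained end to end, attains \eqref{eq.rate} for reasons that a parameter count cannot capture.
\end{rem}

\section{Proofs}
\label{sec.proofs}

In this section we write $m:=d^*.$

\begin{proof}[Proof of Lemma \ref{lem.metric}]
Throughout, $h$ is sufficiently small and $\Pi$ denotes the tangent projector of $\hM.$

{\it Part (I): The map $\pi.$} Let $\varphi\geq0$ be smooth, equal to one on $B(0,2)$ and zero outside $B(0,3).$ For $x$ within distance $h$ of $\hM,$ average $\Pi(y)$ over $y\in\hM$ with weights proportional to $\varphi((x-y)/h).$ Let $\Pi_h(x)$ be the spectral projector of this average for the eigenvalues above $1/2.$ By \eqref{eq.basic}, the average is within $O(h^\theta)$ of the nearby $\Pi(y),$ and its derivative is $O(h^{\theta-1}).$ The spectral projector is a smooth function of a symmetric matrix close to a projector. Hence $\Pi_h$ has rank $m$ and
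\begin{align}
	|\Pi_h(x)-\Pi(y)|\lesssim h^\theta\quad\text{for }y\in\hM\cap B(x,10h),\qquad|D\Pi_h(x)|\lesssim h^{\theta-1}.
	\label{eq.Pih}
\end{align}
We define $\pi(x)$ as the point $y\in\hM\cap B(x,3h)$ that solves
\begin{align}
	\Pi_h(x)(x-y)=0.
	\label{eq.pi}
\end{align}
To see that there is exactly one, let $y_0\in\hM$ be nearest to $x$ and let $y(t)$ be the chart at $y_0.$ As $\Pi(y_0)$ is injective on the range of $\Pi_h(x),$ equation \eqref{eq.pi} is equivalent to $\Theta(t):=\Pi(y_0)\Pi_h(x)(y(t)-x)=0.$ On $\{|t|\leq4h\}$ we have $D\Theta=I+O(h^\theta),$ and $|\Theta(0)|\leq|x-y_0|<h.$ The contraction $t\mapsto t-\Theta(t)$ thus has a unique fixed point in this ball, and the solution satisfies $|x-\pi(x)|\leq3\dist(x,\hM).$ By the implicit function theorem, $\pi$ is $C^1.$

{\it Part (II): The manifolds are close.} Fix $x\in\mM.$ Some point of $\hM$ is within distance $2h$ of $x.$ In the coordinates of the chart at that point, $\hM$ is locally the zero set of $G(y',y'')=y''-\widehat u(y').$ Let $w$ be the composition of $G$ with the chart of $\mM$ at $x.$ Its $C^\alpha$ norm on the unit ball is $O(1).$ Let $T$ be its Taylor polynomial at zero of the largest degree below $\alpha.$

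By equivalence of norms and scaling, there is a constant $C_0\geq1$ such that $\sup_{B(0,2r)}|DT|\leq C_0r^{-1}\sup_{B(0,r)}|T|$ for all $r>0.$ Take $r=2C_0h.$ Every $t\in B(0,r)$ is within distance $h$ of the parameter $t'$ of a point in $\mathcal X.$ There $|w(t')|\lesssim h^\alpha,$ and hence $|T(t')|\lesssim h^\alpha.$ It follows that
\[
	\sup_{B(0,r)}|T|\leq Ch^\alpha+\frac12\sup_{B(0,r)}|T|.
\]
Consequently, $|w(0)|\lesssim h^\alpha$ and $|Dw(0)|\lesssim h^{\alpha-1}.$

The first bound says that $y_1:=(x',\widehat u(x'))\in\hM$ is within $O(h^\alpha)$ of $x.$ So $\dist(x,\hM)\leq h/2$ and $|x-\pi(x)|\lesssim h^\alpha.$ The second bound says that every unit tangent vector $v$ of $\mM$ at $x$ is within $O(h^{\alpha-1})$ of the tangent space of $\hM$ at $y_1.$ Write $\Pi:=\Pi(\pi(x)).$ Since $|\Pi-\Pi(y_1)|\lesssim h^{\alpha\theta}\leq h^{\alpha-1},$ we obtain
\begin{align}
	|x-\pi(x)|\lesssim h^\alpha,\qquad|v-\Pi v|\lesssim h^{\alpha-1}.
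	\label{eq.close}
\end{align}

{\it Part (III): The distortion.} Differentiating \eqref{eq.pi} in direction $v$ and using $\Pi(v-\Pi v)=0$ gives
\[
	\Pi_h(x)\big(D\pi\,v-\Pi v\big)=(D_v\Pi_h)(x)\big(x-\pi(x)\big)+\big(\Pi_h(x)-\Pi\big)(v-\Pi v).
\]
By \eqref{eq.Pih} and \eqref{eq.close}, the right hand side is $O(h^{\alpha-1+\theta})=O(h^a).$ The vector $D\pi\,v-\Pi v$ lies in the range of $\Pi,$ on which $\Pi_h(x)$ is close to the identity. Hence $D\pi\,v=\Pi v+O(h^a).$ Moreover, $|\Pi v|^2=1-O(h^{2\alpha-2})$ by \eqref{eq.close}. This proves $|D\pi\,v|=1+O(h^a).$

In particular, $\pi:\mM\to\hM$ is a local diffeomorphism. Its image is open and closed, so it is onto. If $\pi(x)=\pi(\bar x),$ then $|x-\bar x|\lesssim h^\alpha,$ and the two points are joined in $\mM$ by a curve of length at most $2|x-\bar x|.$ Integrating $|D\pi\,v-v|\lesssim h^{\alpha-1}$ along the curve gives $|x-\bar x|\lesssim h^{\alpha-1}|x-\bar x|.$ Thus $x=\bar x.$
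\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.features}]
The argument is a relative form of the Davis--Kahan bound \cite{DK}. Identify $\mM$ and $\hM$ through $\pi,$ and mark the objects belonging to $\hM$ by a hat. By Lemma \ref{lem.metric}, the two manifolds have the same space $H^1,$ and
\begin{align*}
	|\langle f,v\rangle-\langle f,v\rangle_\wedge|&\lesssim h^a\|f\|\,\|v\|_\wedge,\\
	|\mE(f,v)-\widehat\mE(f,v)|&\lesssim h^a\,\mE(f,f)^{1/2}\,\widehat\mE(v,v)^{1/2},
\end{align*}
where the norms and inner products are those of $L^2.$ Let $Q$ be the orthogonal projector in $L^2(\hM)$ onto the complement of $V_\Lambda(\hM).$ For $\lambda\leq\Lambda/2,$ let $\delta_\lambda$ be the supremum of $\|Qf\|_\wedge$ over all $f\in V_\lambda(\mM)$ with $\|f\|\leq1.$

Take such an $f$ and let $v$ solve $-\widehat\Delta v=Qf$ and $Qv=v.$ Then $\|v\|_\wedge\leq\Lambda^{-2}\|Qf\|_\wedge$ and $\widehat\mE(v,v)^{1/2}\leq\Lambda^{-1}\|Qf\|_\wedge.$ Also, $\mE(f,f)\leq\lambda^2,$ and $\Delta f$ lies in $V_\lambda(\mM)$ and has norm at most $\lambda^2.$ Therefore,
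\begin{align*}
	\|Qf\|_\wedge^2=\widehat\mE(f,v)
	&\leq\langle-\Delta f,v\rangle+Ch^a\frac\lambda\Lambda\|Qf\|_\wedge\\
	&\leq\langle-Q\Delta f,v\rangle_\wedge+C'h^a\frac\lambda\Lambda\|Qf\|_\wedge
	\leq\Big(\frac{\lambda^2}{\Lambda^2}\delta_\lambda+C'h^a\frac\lambda\Lambda\Big)\|Qf\|_\wedge.
\end{align*}
Since $\lambda^2/\Lambda^2\leq1/4,$ this yields $\delta_\lambda\lesssim h^a\lambda/\Lambda.$

Now let $f\in\mB^\beta(\mM,K)$ and let $j_0$ be the largest integer with $2^{j_0}\leq\Lambda/2.$ Splitting the eigenfunction expansion into dyadic blocks gives $f=\sum_{j=0}^{j_0}f_j+\bar f$ with $f_j\in V_{2^j}(\mM),$ $\|f_j\|\lesssim2^{-j\beta}$ and $\|\bar f\|\lesssim\Lambda^{-\beta}.$ Hence
\[
	\|Qf\|_\wedge\lesssim\Lambda^{-\beta}+h^a\Lambda^{-1}\sum_{j=0}^{j_0}2^{j(1-\beta)}.
\]
For $\beta>1,$ the sum is bounded. For $\beta\leq1,$ the last term is $O(h^a\Lambda^{-\beta}\log\Lambda),$ which is $O(\Lambda^{-\beta})$ because $\Lambda\leq1/h.$
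\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.nash}]
For a map $U,$ we write $[U]$ for the induced metric $(\partial_iU\cdot\partial_jU)_{ij}.$ Let $\|\cdot\|_k$ be the norm of $C^{k+1/2}(\R^m).$

{\it Part (I): G\"unther's identity.} This part follows \cite{Gun1,Gun2}. Let $k\geq3.$ For a vector-valued $w\in C^{k+1/2}(\R^m),$ define
\begin{align*}
	G_i&:=-(1-\Delta)^{-1}(\Delta w\cdot\partial_iw),\\
	G_{ij}&:=(1-\Delta)^{-1}\Big(\partial_iw\cdot\partial_jw+2\Delta w\cdot\partial_{ij}w-2\sum_l\partial_{il}w\cdot\partial_{jl}w\Big),
\end{align*}
where $\Delta$ is now the Euclidean Laplacian. The operator $1-\Delta$ is an isomorphism from $C^{k+1/2}(\R^m)$ to $C^{k-3/2}(\R^m),$ see \cite{Kry}. So $G_i$ and $G_{ij}$ are bounded quadratic maps of $w$ for the norm $\|\cdot\|_k.$ Applying $1-\Delta$ to both sides verifies that
\[
	\partial_iw\cdot\partial_jw=\partial_iG_j+\partial_jG_i+G_{ij}.
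\]
For a smooth compactly supported $\chi,$ set
\begin{align*}
	T_i(w)&:=\chi^2G_i+\chi\,\partial_i\chi\,|w|^2,\\
	T_{ij}(w)&:=\chi^2G_{ij}-4\chi(\partial_i\chi\,G_j+\partial_j\chi\,G_i)-2(\partial_i\chi\,\partial_j\chi+\chi\,\partial_{ij}\chi)|w|^2.
\end{align*}
These are again bounded quadratic maps. The product rule gives $[\chi^2w]_{ij}=\partial_j(\chi^2T_i)+\partial_i(\chi^2T_j)+\chi^2T_{ij},$ and so
\begin{align}
\begin{split}
	[U+\chi^2w]_{ij}-[U]_{ij}={}&\partial_j\big(\chi^2(\partial_iU\cdot w+T_i)\big)+\partial_i\big(\chi^2(\partial_jU\cdot w+T_j)\big)\\
	&+\chi^2\big(T_{ij}-2\,\partial_{ij}U\cdot w\big).
\end{split}
	\label{eq.gunther}
\end{align}

{\it Part (II): The reference map.} Let $\nu$ range over the $m^2$ vectors $e_i$ and $e_i\pm e_j,$ $i<j,$ and set
\[
	\iota(t):=\frac1{2\pi\sqrt{2m-1}}\big(\cos(2\pi\nu\cdot t),\sin(2\pi\nu\cdot t)\big)_\nu\in\R^{2m^2}.
\]
Since $\sum_\nu\nu\nu^\top=(2m-1)I,$ this is an isometric embedding of $\T.$ Its first derivatives are orthogonal to its second derivatives. If $\sum_{i,j}A_{ij}\partial_{ij}\iota(t)=0$ for a symmetric $A,$ then $\nu^\top A\nu=0$ for all $\nu,$ and so $A=0.$ Thus the vectors $\partial_i\iota$ and $\partial_{ij}\iota,$ $i\leq j,$ are linearly independent at every point.

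We pass to the variable $y=t/\ell$ and regard $\xi$ as a periodic field on $\Z^m.$ With $\zeta(y):=\sum_z\xi_z\phi(y-z),$ we have
\[
	[\Phi_\xi](t)=I+\kappa H(t/\ell),\qquad H:=e_1\nabla\zeta^\top+\nabla\zeta\,e_1^\top+\kappa\nabla\zeta\nabla\zeta^\top.
\]
For any lattice point $z_0,$ we can write $\nabla\zeta=\sum_z(\xi_z-\xi_{z_0})\nabla\phi(\cdot-z).$ Hence $H$ and each of its derivatives are bounded uniformly over admissible $\xi.$ Moreover, $H$ vanishes on the cubes $z+[-1/3,1/3]^m.$ Put
\[
	(\sigma,\epsilon):=\begin{cases}(\ell,\kappa_0\ell^\alpha)&\text{if }\alpha\geq2,\\(1,\kappa_0)&\text{if }\alpha<2,\end{cases}
	\qquad U^{(0)}(y):=\sigma^{-1}\iota(\sigma y).
\]
Then $[U^{(0)}]=I$ and $\epsilon\leq\kappa_0\sigma^2.$ We look for a map $U$ with $[U]=I+\epsilon H.$

{\it Part (III): Local corrections.} Write $\epsilon H=\sum_zF_z$ with $F_z:=\epsilon\phi(\cdot-z)H.$ Fix a smooth $\chi$ that equals one on $\{1/3\leq|y|_\infty\leq2/3\}$ and is supported in $\{1/4<|y|_\infty<3/4\}.$ Fix also a smooth $\widetilde\chi$ that equals one on $[-3/4,3/4]^m$ and is supported in $(-1,1)^m.$ Their translates by $z$ are denoted by $\chi_z$ and $\widetilde\chi_z.$ Then $\chi_z^2F_z=F_z.$

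We treat the $2^m$ parity classes of $\Z^m$ in successive rounds $r=1,\ldots,2^m.$ Let $k_r:=\lceil\alpha\rceil+1+2(2^m-r).$ Suppose that $U^{(r-1)}$ has been constructed with $\|U^{(r-1)}-U^{(0)}\|_{k_{r-1}}\lesssim\epsilon/\sigma.$ Let $A$ be the matrix with rows $\partial_iU^{(r-1)}$ and $\sigma^{-1}\partial_{ij}U^{(r-1)},$ $i\leq j.$ In the norm $\|\cdot\|_{k_r},$ it differs by $O(\epsilon/\sigma^2)=O(\kappa_0)$ from the matrix with rows $(\partial_i\iota)(\sigma y)$ and $(\partial_{ij}\iota)(\sigma y).$ For small $\kappa_0,$ its right inverse $A^+:=A^\top(AA^\top)^{-1}$ therefore satisfies $\|A^+\|_{k_r}\lesssim1.$

For $z$ in the $r$-th class, form $T_i,T_{ij}$ with the cutoff $\chi_z$ and consider the equation
\begin{align}
	w=\widetilde\chi_z\,A^+\Big(\big(-T_i(w)\big)_i,\ \Big(\frac{T_{ij}(w)-(F_z)_{ij}}{2\sigma}\Big)_{i\leq j}\Big).
	\label{eq.fixed}
\end{align}
The right hand side has norm at most $C\sigma^{-1}(\|w\|_{k_r}^2+\epsilon).$ On the ball $\|w\|_{k_r}\leq2C\epsilon/\sigma,$ its Lipschitz constant is $O(\epsilon/\sigma^2)=O(\kappa_0).$ For small $\kappa_0,$ it is thus a contraction of this ball and has a unique fixed point $w_z.$ On the support of $\chi_z,$ we then have $\partial_iU^{(r-1)}\cdot w_z=-T_i$ and $2\,\partial_{ij}U^{(r-1)}\cdot w_z=T_{ij}-(F_z)_{ij}.$ By \eqref{eq.gunther}, adding $\chi_z^2w_z$ to $U^{(r-1)}$ adds exactly $F_z$ to the metric.

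The supports of the $\chi_z$ within one class are separated, so we may set $U^{(r)}:=U^{(r-1)}+\sum_z\chi_z^2w_z,$ with the sum over the $r$-th class. This map satisfies the induction hypothesis. After the last round we obtain a map $U$ with
\[
	[U]=I+\epsilon H,\qquad\|U-U^{(0)}\|_{\lceil\alpha\rceil+1}\lesssim\epsilon/\sigma.
\]
It has period $1/\ell,$ since the data and the parity classes do. It equals $U^{(0)}$ on the cubes $z+[-1/4,1/4]^m,$ where all cutoffs $\chi_{z'}$ vanish.

Equation \eqref{eq.fixed} involves $\xi$ in two ways only. The function $F_z$ depends on the differences of $\xi$ within one step of $z.$ The matrix $\widetilde\chi_zA^+$ depends on the earlier corrections at the neighbors of $z.$ By induction, $w_z$ is a continuous function of the differences of $\xi$ within $r$ steps of $z.$ The cell of $z$ is affected only by the corrections at $z$ and its neighbors. On this cell, $U$ is therefore a continuous function of the differences within $2^m+1=R_0$ steps of $z.$

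{\it Part (IV): Rescaling.} Define
\[
	u_\xi(t):=\begin{cases}\big(\ell\,U(t/\ell),\,0\big)&\text{if }\alpha\geq2,\\ \big(\sqrt{1-\ell^a}\,\iota(t),\ \ell^\alpha U(t/\ell)\big)&\text{if }\alpha<2,\end{cases}
\]
as a map into $\R^{4m^2}.$ In the first case, $[u_\xi]=I+\kappa_0\ell^\alpha H.$ In the second, $[u_\xi]=(1-\ell^a)I+\ell^{2\alpha-2}(I+\kappa_0H).$ Both equal $I+\kappa H=[\Phi_\xi].$ Hence $u_\xi\circ\Phi_\xi^{-1}$ is isometric.

If $V$ is bounded in $C^{\lceil\alpha\rceil+1},$ then $\ell^\alpha V(\cdot/\ell)$ is bounded in $C^\alpha$ and is $O(\ell^{\alpha-1})$ together with its first derivatives. Consequently $\|u_\xi\|_{C^\alpha}\lesssim1,$ and $u_\xi$ converges to $(\iota,0)$ with its first derivatives as $\ell\to0,$ uniformly in $\xi.$ For small $\ell,$ this gives $|u_\xi(t)-u_\xi(t')|\gtrsim\dist_\T(t,t').$ So $u_\xi$ is an embedding, and a small ball around $u_\xi(t)$ meets only the image of a small neighborhood of $t.$ By the inverse function theorem, this piece is a graph over the tangent plane, with uniform radius and a uniform $C^\alpha$ bound. A cutoff extends the graph function to $\R^m.$ Finally, we pad $u_\xi$ with zeros and translate it by $(1/2,\ldots,1/2)$ to land in $[0,1]^d.$ This proves (i). Properties (ii) and (iii) were shown in Part (III).
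\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fixed} and Proposition \ref{prop.holes}]
Consider fields $\xi\in\{0,1\}^\Gamma$ that vanish outside $[0,1/8]^m.$ They are admissible, and $\partial_1g_*$ is bounded away from zero near this cube. By \eqref{eq.onW} and the Varshamov--Gilbert bound \cite{Tsy}, there is a set $\Xi$ of such fields with $\log|\Xi|\gtrsim\ell^{-m}$ for which the functions $f_\xi\circ u_0$ are separated by $\delta_\ell:=c\ell^{1+a}$ in $L^2(W).$ On $W,$ the map $u_\xi=u_0$ preserves volume, because $D\Phi_\xi=I$ there.

Suppose that every $f_\xi,$ $\xi\in\Xi,$ is within $\delta_\ell/4$ of $\mF(L,\bp,s)$ in $L^2(\mM_\xi).$ The approximating networks are then separated by $\delta_\ell/2$ in the supremum norm. By \eqref{eq.entropy}, this forces $\ell^{-m}\lesssim S+s\log(1/\ell).$ If $\ell^{-m}\asymp C_1S,$ the right hand side is $O(S\log C_1),$ which is a contradiction for a large constant $C_1.$ This proves the theorem.

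For the proposition, take the uniform design on $u_0(W).$ It is the same distribution for all $\xi$ and has density $0$ or $2^m.$ By \eqref{eq.onW}, the Kullback--Leibler divergences between the laws of the data are $O(n\ell^{2+2a}).$ For $\ell\asymp c_1n^{-1/(2+2a+m)}$ with small $c_1,$ this is a small fraction of $\log|\Xi|.$ Fano's inequality gives a risk of order at least $\delta_\ell^2.$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.hide}]
Let $k:=\lceil2/\eta\rceil,$ $R_1:=2kR_0$ and $\Gamma_z:=\{z'\in\Gamma:\|z'-z\|\leq R_1\}.$ For $\bt\in\T^N,$ let $\bj_z(\bt)$ be the vector, indexed by $\Gamma_z,$ that counts the points of $\bt$ in each of these cells. Writing $|\bj|_1$ for the sum of the entries, set
\[
	\mG:=\{\bt:\ |\bj_z(\bt)|_1\leq k\ \text{ for all }z\in\Gamma\}.
\]

{\it Part (I): Roots.} Link two occupied cells if they are at most $2R_0$ steps apart, and call the connected components clusters. Fix an ordering of $\Gamma.$ For $z\in\Gamma$ and a count vector $\bj$ on $\Gamma_z,$ the occupied cells within $R_0$ steps of $z$ all belong to the same cluster of $\bj.$ Let $\rt(z,\bj)$ be the first cell of this cluster. If there is no such occupied cell, let $\rt(z,\bj):=z.$

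Suppose that $\bt\in\mG.$ Then every cluster of the full configuration has at most $k$ cells, since $k+1$ connected cells would lie in one set $\Gamma_z.$ If $\|z-z(t_i)\|\leq R_0,$ the cluster of $z(t_i)$ is therefore contained in $\Gamma_z.$ It follows that
\begin{align}
	\rt(z,\bj_z(\bt))\ \text{ is the same for all } z \text{ with }\|z-z(t_i)\|\leq R_0.
	\label{eq.root}
\end{align}

{\it Part (II): Moment matching.} Let $\psi(x):=(\lambda/2)e^{-\lambda|x|}$ with $\lambda:=24\log N.$ Let $\varrho$ be the uniform distribution on $[1-\delta',1+\delta']^{\Gamma_z},$ with $\delta'>0$ chosen below. Write $w^{\bj}$ for the monomials and $M_{\bj}:=\int w^{\bj}d\varrho.$ The monomials with $|\bj|_1\leq k$ are linearly independent in $L^2(\varrho).$ So there are polynomials $P_{\bj}$ with $\int P_{\bj}(w)w^{\bj'}d\varrho=\mathbf 1(\bj=\bj')$ for $|\bj|_1,|\bj'|_1\leq k.$ Their number and their supremum norms on the cube depend only on $k,m,\delta'.$

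Independently for each $z,$ draw $\xi_z$ with density $\psi(\cdot-\mu_z).$ Given $\xi_z,$ draw a vector $w_z=(w_{z,z'})_{z'\in\Gamma_z}$ with $\varrho$-density
\[
	1+\sum_{|\bj|_1\leq k}M_{\bj}\Big(\frac{\psi(\xi_z-\mu_{\rt(z,\bj)})}{\psi(\xi_z-\mu_z)}-1\Big)P_{\bj}(w).
\]
The term $\bj=0$ vanishes, so this function integrates to one. Each ratio lies between $e^{-\lambda R_1\tau}$ and $e^{\lambda R_1\tau},$ where $\lambda R_1\tau=24R_1\tau_0.$ The function is therefore non-negative if $\tau_0$ is small. By construction,
\begin{align}
	\psi(\xi_z-\mu_z)\,E\big[w_z^{\bj}\,\big|\,\xi_z\big]=M_{\bj}\,\psi\big(\xi_z-\mu_{\rt(z,\bj)}\big),\qquad|\bj|_1\leq k.
	\label{eq.moments}
\end{align}
Denote the product law of all the pairs $(\xi_z,w_z)$ by $Q_\mu.$

{\it Part (III): The prior.} Define
\[
	\widetilde p(t):=\prod_{z:\,z(t)\in\Gamma_z}w_{z,z(t)},\qquad p:=\widetilde p\Big/\int_\T\widetilde p.
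\]
The product has $(2R_1+1)^m$ factors, so $|p-1|\leq\delta$ if $\delta'$ is small. As prior we take the probability measure proportional to $(\int\widetilde p)^N\,dQ_\mu.$ This factor cancels the normalization of $p.$ The joint law of $(\bt,\xi,w)$ is thus proportional to
\[
	\prod_{i=1}^N\widetilde p(t_i)\,dQ_\mu\,d\bt=\prod_{z\in\Gamma}w_z^{\bj_z(\bt)}\,dQ_\mu\,d\bt.
\]
For $\bt\in\mG,$ we can integrate out $w$ by \eqref{eq.moments}. On $\mG,$ the density of $(\bt,\xi)$ is then proportional to
\[
	\prod_{z\in\Gamma}M_{\bj_z(\bt)}\,\psi\big(\xi_z-\mu_{\rt(z,\bj_z(\bt))}\big).
\]
Hence the law of $\bt$ given $\bt\in\mG$ does not depend on $\mu.$ Moreover, for each $\bt\in\mG,$ the variables $\xi_z-\mu_{\rt(z,\bj_z(\bt))}$ are conditionally i.i.d.\ with density $\psi.$ By \eqref{eq.root}, the means cancel in every entry of $\inc_\xi(t_i).$ This proves (iii).

For large $N,$ the conditional mean of $\xi_z$ is within $R_1\tau\leq1/8$ of $\mu_z,$ and the conditional variance is $2/\lambda^2.$ This proves (ii). It also shows that, given $\bt\in\mG,$ the probability of $\max_z|\xi_z-\mu_z|>1/4$ is at most $\ell^{-m}e^{-\lambda/8}\lesssim1/N.$ Finally, given $(\xi,p),$ the points are i.i.d.\ with density at most two. A union bound gives
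\[
	P(\bt\notin\mG)\lesssim\ell^{-m}(N\ell^m)^{k+1}\lesssim N^{1-\eta k}\leq1/N,
\]
and (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(ii)]
Fix one embedded flat torus and the uniform design. The class $\mB^\beta(\T,K)$ contains a $\beta$-H\"older ball, and the unlabeled inputs carry no information. The classical bound of Stone \cite{Sto} then gives the first term. It dominates the second term, up to a constant, if $N$ is bounded or $N^{2a}>n^m.$ It remains to prove the claim about $\mP_*.$ So let $N$ be large and $nN^{-2a/m}\geq1.$

Take $\ell$ and $\tau$ from Lemma \ref{lem.hide}, with $\delta\leq1/2$ so small that $[1-2\delta,1+2\delta]\subset[1/b,b].$ By \eqref{eq.Phi},
\begin{align}
	N^{-a(1+\eta)/m}/\log N\ \lesssim\ \kappa\tau\ \leq\ N^{-a/m}.
	\label{eq.kappatau}
\end{align}

{\it Part (I): The hypotheses.} For a large constant $C_1,$ let $J:=\lceil C_1(nN^{-2a/m})^{1/(m+2)}\rceil.$ Divide $[0,1/8]^m$ into $J^m$ cubes $A_j$ of side $r:=1/(8J).$ Since $r\gtrsim N^{-1/(m+2)}$ and $\ell\leq N^{-1/m},$ we have $\ell=o(\tau r).$ For $\omega\in\{0,1\}^{J^m},$ let $s_\omega(t)$ be $\tau\omega_j$ times the $|\cdot|_\infty$-distance from $t$ to $\partial A_j$ if $t\in A_j,$ and zero outside the cubes. This function is $\tau$-Lipschitz for $|\cdot|_\infty,$ so $\mu^\omega_z:=s_\omega(z)/\ell$ satisfies the assumption of Lemma \ref{lem.hide}. Set
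\[
	\bar f_\omega(t):=g_*\big(t+\kappa s_\omega(t)e_1\big).
\]
If $\omega_j\neq\omega_j',$ then $|\bar f_\omega-\bar f_{\omega'}|\gtrsim\kappa\tau r$ on the central subcube of $A_j$ of side $r/2,$ and $W$ fills a fixed fraction of this subcube. By the Varshamov--Gilbert bound, there is a set $\Omega$ with $\log|\Omega|\gtrsim J^m$ and
\begin{align}
	\|\bar f_\omega-\bar f_{\omega'}\|_{L^2(W)}\gtrsim\kappa\tau r\qquad\text{for all distinct }\omega,\omega'\in\Omega.
	\label{eq.sep}
\end{align}

{\it Part (II): An auxiliary experiment.} Draw $\omega$ uniformly from $\Omega.$ Draw $(\xi,p)$ and $\bt$ as in Lemma \ref{lem.hide} with $\mu=\mu^\omega,$ and put $Y_i:=g_*(\Phi_\xi(t_i))+\eps_i$ for $i\leq n.$ Let $P_\omega$ be the law of $(\mathcal O,Y_1,\ldots,Y_n)$ given $\omega$ and $\bt\in\mG.$ Let $\bar P$ be the corresponding law with labels $g_*(t_i)+\eps_i.$ By Lemma \ref{lem.hide}(iii), $\bar P$ does not depend on $\omega.$ Convexity of the Kullback--Leibler divergence, Lemma \ref{lem.hide}(ii) and \eqref{eq.kappatau} give
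\begin{align*}
	\operatorname{KL}(P_\omega,\bar P)&\leq\frac12\sum_{i=1}^nE\big[\big(g_*(\Phi_\xi(t_i))-g_*(t_i)\big)^2\,\big|\,\omega,\ \bt\in\mG\big]\\
	&\lesssim n\kappa^2(\tau^2r^2+\ell^2)\lesssim nN^{-2a/m}J^{-2}\leq C_1^{-m-2}J^m.
\end{align*}
For large $C_1,$ Fano's inequality shows that, given $\bt\in\mG,$ every estimator of $\omega$ based on $(\mathcal O,Y_1,\ldots,Y_n)$ errs with probability at least $1/2.$

{\it Part (III): Reduction.} Let $\mathcal A$ be the event $\max_z|\xi_z-\mu^\omega_z|\leq1/4.$ On $\mathcal A,$ the field $\xi$ is admissible. The points $\bX_i:=u_\xi(t_i)$ are then conditionally i.i.d.\ on $\mM_\xi$ with density $(p/\det D\Phi_\xi)\circ u_\xi^{-1},$ which lies in $[1/b,b]$ for large $N.$ Also, $Y_i=f_\xi(\bX_i)+\eps_i.$ For every $(\omega,\xi,p)$ in $\mathcal A,$ these data thus follow an element of $\mP_*.$ By Lemma \ref{lem.nash}(iii), the $\bX_i$ can be computed from $\mathcal O.$ We extend $\Psi$ by a constant where it is not defined.

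Given an estimator $\widetilde f,$ let $\widetilde\omega\in\Omega$ minimize $\|\widetilde f\circ u_0-\bar f_\omega\|_{L^2(W)}.$ By Part (II) and Lemma \ref{lem.hide}(i), the event $\mathcal A\cap\{\widetilde\omega\neq\omega\}$ has probability at least $1/3.$ On $\mathcal A,$ equation \eqref{eq.onW} gives $|f_\xi\circ u_0-\bar f_\omega|\lesssim\kappa\ell=o(\kappa\tau r)$ on $W.$ If in addition $\widetilde\omega\neq\omega,$ then \eqref{eq.sep} implies
\[
	\int_\T\big(\widetilde f\circ u_\xi-f_\xi\circ u_\xi\big)^2p\ \geq\ \frac12\big\|\widetilde f\circ u_0-f_\xi\circ u_0\big\|_{L^2(W)}^2\gtrsim(\kappa\tau r)^2.
\]
Taking expectations and using \eqref{eq.kappatau}, we find
\[
	\sup_{\mP_*}R(\widetilde f,f)\gtrsim(\kappa\tau r)^2\gtrsim\frac{N^{-2a\eta/m}}{\log^2N}\,(nN^a)^{-\frac2{m+2}}.
\]
As $\eta$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dist}]
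For the upper bound, construct $\hM$ from all inputs as in Section \ref{sec.risk}. Set $\widetilde D(x,x'):=\dist_{\hM}(\pi(x),\pi(x')),$ and zero if $\pi$ is undefined at one of the points. If $\hM$ fits $\mM,$ the error is $O(h^a)$ by Lemma \ref{lem.metric}. The complementary event has probability $O(N^{-1-2a}),$ and the error on it is bounded.

For the lower bound, apply Lemma \ref{lem.hide}, with $\delta$ as in the previous proof, to the two fields $\mu^\omega_z:=\omega\tau\dist(z_1,\Z)/\ell,$ $\omega\in\{0,1\}.$ Given $\bt\in\mG,$ every test based on $\mathcal O$ has average error probability $1/2.$ On the event $\mathcal A,$ for $t,t'\in W\cap[0,1/8]^m,$
\[
	\dist_{\mM_\xi}\big(u_0(t),u_0(t')\big)=D_\omega(t,t')+O(\kappa\ell),\qquad D_\omega(t,t'):=\big|t-t'+\omega\kappa\tau(t_1-t_1')e_1\big|.
\]
On the pairs with $|t_1-t_1'|\geq1/16,$ which have measure of order one, $D_1-D_0\gtrsim\kappa\tau.$ Consider the test that selects the $D_\omega$ closest to $\widetilde D(u_0(\cdot),u_0(\cdot))$ in $L^2$ over these pairs. With probability at least $1/3,$ the test errs and $\mathcal A$ holds. Since $\ell=o(\tau),$ the loss is then at least of order $(\kappa\tau)^2.$ The claim follows from \eqref{eq.kappatau}.
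\end{proof}

\begin{thebibliography}{99}

\bibitem{ABL} Aamari, E., Berenfeld, C., and Levrard, C. Optimal reach estimation and metric learning. {\it Ann. Statist. 51} (2023).

\bibitem{AC} Arias-Castro, E., and Chau, P. A. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. {\it Inf. Inference 12} (2023).

\bibitem{BL} Bickel, P. J., and Li, B. Local polynomial regression on unknown manifolds. {\it IMS Lecture Notes Monogr. Ser. 54} (2007).

\bibitem{CJLZ} Chen, M., Jiang, H., Liao, W., and Zhao, T. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. arXiv:1908.01842.

\bibitem{CK} Cloninger, A., and Klock, T. A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.

\bibitem{DK} Davis, C., and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. {\it SIAM J. Numer. Anal. 7} (1970).

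\bibitem{GBT} Green, A., Balakrishnan, S., and Tibshirani, R. J. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

\bibitem{Gun1} G\"unther, M. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. {\it Ann. Global Anal. Geom. 7} (1989).

\bibitem{Gun2} G\"unther, M. Zum Einbettungssatz von J. Nash. {\it Math. Nachr. 144} (1989).

\bibitem{Jac} Jacobowitz, H. Implicit function theorems and isometric embeddings. {\it Ann. of Math. 95} (1972).

\bibitem{JSLH} Jiao, Y., Shen, G., Lin, Y., and Huang, J. Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. {\it Ann. Statist. 51} (2023).

\bibitem{Kal} K\"all\'en, A. Isometric embedding of a smooth compact manifold with a metric of low regularity. {\it Ark. Mat. 16} (1978).

\bibitem{KLR} Kohler, M., Langer, S., and Reif, U. Estimation of a regression function on a manifold by fully connected deep neural networks. arXiv:2107.09532.

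\bibitem{Kry} Krylov, N. V. {\it Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. American Mathematical Society, 1996.

\bibitem{LW} Lafferty, J., and Wasserman, L. Statistical analysis of semi-supervised regression. {\it Adv. Neural Inf. Process. Syst. 20} (2007).

\bibitem{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields 113} (1999).

\bibitem{MJN} Moscovich, A., Jaffe, A., and Nadler, B. Minimax-optimal semi-supervised regression on unknown manifolds. arXiv:1611.02221.

\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T., and Zhivotovskiy, N. Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem{NL} Nagler, T., and Langer, S. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

\bibitem{NI} Nakada, R., and Imaizumi, M. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. arXiv:1907.02177.

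\bibitem{Nash} Nash, J. $C^1$ isometric imbeddings. {\it Ann. of Math. 60} (1954).

\bibitem{Niy} Niyogi, P. Manifold regularization and semi-supervised learning: some theoretical analyses. {\it J. Mach. Learn. Res. 14} (2013).

\bibitem{RTLV} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. {\it Electron. J. Stat. 3} (2009).

\bibitem{RR} Rosa, P., and Rousseau, J. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

\bibitem{SY} Sanz-Alonso, D., and Yang, R. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.

\bibitem{SH19} Schmidt-Hieber, J. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.

\bibitem{SH20} Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. {\it Ann. Statist. 48} (2020).

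\bibitem{Sto} Stone, C. J. Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist. 10} (1982).

\bibitem{TSL} Tenenbaum, J. B., de Silva, V., and Langford, J. C. A global geometric framework for nonlinear dimensionality reduction. {\it Science 290} (2000).

\bibitem{Tsy} Tsybakov, A. B. {\it Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WM} Wu, Y., and Maggioni, M. The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

\bibitem{WY} Wu, Y., and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist. 47} (2019).

\end{thebibliography}

\end{document}
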